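# The Price of Adaptivity in Privacy Amplification with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Without sampling, a Gaussian matrix mechanism is as private for adaptively chosen gradients as for gradients fixed in advance. With sampling, this is known when the strategy matrix $C$ is nonnegative. For other matrices, existing analyses replace $C$ by its entrywise absolute value, and whether this can be avoided has been an open problem. We determine the worst-case cost of adaptivity. (1) If $C^\top C$ is entrywise nonnegative, adaptivity costs nothing in Rényi DP at integer orders, and at most a factor of 2 in noise along the whole $(\epsilon,\delta)$ curve. (2) For any $C$, the noise needed against adaptive gradients at integer Rényi orders is at most $2^{1/4}$ times the geometric mean of the non-adaptive amplified noise and the unamplified noise. Both statements hold for every sampling scheme that treats records independently. (3) The geometric mean is attained up to constants. For balls-in-bins sampling with $b$ bins, the largest ratio of adaptive to non-adaptive noise is $\Theta((\log b)^{1/4})$.

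## 1 Introduction

Differentially private training has two main ways to reduce the effect of noise. One is to keep secret the iterations in which each record is used (Abadi et al., 2016). The other is to correlate the noise across iterations, by releasing $Cx+\sigma z$ for a lower-triangular strategy matrix $C$ and a stream of gradient sums $x$ (Kairouz et al., 2021; Denisov et al., 2022). In both cases the gradients depend on earlier outputs, so the privacy analysis must allow adaptive inputs. Without sampling this is harmless: Denisov et al. (2022) prove that the non-adaptive guarantee of a Gaussian matrix mechanism also holds adaptively.

Our question is how much of that theorem survives sampling. If secret participation protects a record against every fixed sequence of gradients, how much more noise is needed against adaptive ones?

Earlier work answers this under a sign condition. Choquette-Choo et al. (2024; 2025) dominate the adaptive mechanism by a Gaussian mixture whose centers are sums of columns of $|C|$, the entrywise absolute value. This is tight when $C\ge0$, and the accountants of Schuchardt and Kalinin (2026) make the same assumption. The signs of $C$ are not free, however. The noise covariance determines the Gram matrix $G=C^\top C$, which determines $C$ up to the signs of its rows. Multi-epoch mechanisms are designed by optimizing over $G$ (Choquette-Choo et al., 2023), and $G\geq0$ does not imply $C\geq0$.

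Choquette-Choo et al. (2025, Section 1.4) ask whether the columns of $C$ itself can be used, as they can without sampling when the relevant inner products are nonnegative. They give an example on which the usual reductions for dimension and adaptivity break down. We know of no earlier result that determines how large the effect of adaptivity can be.

We start from an idea of Dong, Chen and Özgür (2025), who study model splitting and Balanced Iteration Subsampling with independent noise. They write the Rényi divergence between a Gaussian mixture and a Gaussian as an average over $\alpha$ independent copies of the hidden assignment, in which only inner products between mixture centers appear. Special cases are due to Liew and Takahashi (2022) and Feldman and Shenfeld (2025). For correlated noise, these inner products sum over all rows of $C$, so they retain the cancellations that a row-by-row analysis loses. We show that the expansion has an adaptive form.

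**Our Contributions:**

**Nonnegative Gram Matrices:** If $G\ge0$, the signed columns of $C$ give the exact Rényi DP of the adaptive, vector-valued mechanism at every integer order (Theorem 3.3). They also bound its entire privacy curve if the noise is doubled (Theorem 3.4). The analysis through $|C|$ can be worse by an unbounded factor.

**Arbitrary Matrices:** On a logarithmic scale, adaptivity can remove half of the gain from amplification and, up to constants, no more (Theorems 3.6 and 3.8). For balls-in-bins sampling, the worst-case price is of order $(\log b)^{1/4}$. The same order holds for $(\epsilon,\delta)$-DP if $\delta$ may grow by a constant factor (Theorem 3.7).

## 2 Background and Definitions

Datasets are adjacent if they differ by the addition or removal of one record. Logarithms are natural. Inequalities between matrices are entrywise, and arrays carry the Frobenius inner product and norm. Write
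$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log \mathbb E_Q\Big(\frac{dP}{dQ}\Big)^{\alpha},\qquad H_\epsilon(P\|Q)=\sup_E\,\big(P(E)-e^\epsilon Q(E)\big).$$

**Definition 2.1.** A mechanism is $(\epsilon,\delta)$-DP if $H_\epsilon\le\delta$ between its outputs on any two adjacent datasets, in both orders. It is $(\alpha,\epsilon)$-RDP if the same holds for $D_\alpha\le\epsilon$.

**Proposition 2.2** (Mironov, 2017). If $D_\alpha(P\|Q)+\frac{\log(1/\delta)}{\alpha-1}\le\epsilon$, then $H_\epsilon(P\|Q)\le\delta$.

There are $T$ iterations and $d$ parameters. Each record independently draws a secret set of iterations $S\subseteq[T]$ from a distribution $\pi$. This covers Poisson sampling and Balanced Iteration Subsampling, in which $S$ is a uniform $k$-subset. It also covers *balls-in-bins* sampling (Choquette-Choo et al., 2025; Chua et al., 2025). There $T=kb$, and $S=\{i,i+b,\dots,i+(k-1)b\}$ for a uniform bin $i\in[b]$.

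An *input array* is a matrix $g\in\mathbb R^{T\times d}$ whose rows $g_t$ have norm at most 1. For a lower-triangular $C\in\mathbb R^{T\times T}$, put
$$m_S(g)=C\,\mathrm{diag}(\mathbf 1_S)\,g,\qquad \Delta=\max_{S\in\operatorname{supp}\pi,\;g}\|m_S(g)\|,\qquad G=C^\top C.$$

**Definition 2.3.** A *strategy* chooses each row $g_t$ of an input array as a measurable function of $y_1,\dots,y_{t-1}$. It is *non-adaptive* if these functions are constant. The distribution $P$ of the strategy is the law of
$$y_t=\sum_{s\le t}C_{ts}\mathbf 1\{s\in S\}\,g_s+\sigma z_t,\qquad t=1,\dots,T,$$
where $S\sim\pi$ and the $z_t\sim\mathcal N(0,I_d)$ are independent. We write $Q$ for the law of $\sigma z$.

These pairs determine the privacy of the mechanism. To see this, condition on the sets drawn by the other records and subtract their contributions from the output, one row at a time. This is a bijection, and it leaves a pair $(P,Q)$ as above. Joint convexity of $H_\epsilon$ and of $e^{(\alpha-1)D_\alpha}$ removes the conditioning. Conversely, a one-record dataset and the empty dataset realize any such pair.

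We call the mechanism *adaptively* private if the guarantee holds for all strategies, and *non-adaptively* private if it holds for the constant ones.

## 3 Main Results

### 3.1 Main Technical Result

The following theorem bounds the divergences of an adaptive strategy using only properties of fixed arrays. Sections 3.2 and 3.3 apply its two parts, and Section 3.4 outlines its proof.

**Theorem 3.1.** Fix an integer $\alpha\ge2$ and a strategy whose input arrays always lie in a set $\mathcal G$. Let $\epsilon_\alpha=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$.

(a) For independent $S_1,\dots,S_\alpha\sim\pi$,
$$\epsilon_\alpha\le\frac1{\alpha-1}\log\mathbb E\exp\Big(\frac1{\sigma^2}\sup_{g\in\mathcal G}\sum_{i<j}\langle m_{S_i}(g),m_{S_j}(g)\rangle\Big).\tag{1}$$

(b) Suppose that $h\ge0$ and $\rho>0$ satisfy
$$\log\mathbb E_{S\sim\pi}\,e^{\langle v,m_S(g)\rangle}\le h+\tfrac12\rho^2\|v\|^2\quad\text{for all }g\in\mathcal G,\ v\in\mathbb R^{T\times d}.\tag{2}$$
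Then
$$\epsilon_\alpha\le\frac{\alpha\rho^2}{\sigma^2+\alpha\rho^2}\Big(h+\frac{\alpha\Delta^2}{2\sigma^2}\Big).\tag{3}$$

**Remark 3.2.** If $\mathcal G$ contains one array, the right side of (1) equals $D_\alpha(P\|Q)$, by Lemma 3.12 of Dong et al. (2025). Part (a) is therefore exact when one array maximizes all the inner products at once. Part (b) handles the case where different sets $S$ call for different arrays. The term $\alpha\Delta^2/(2\sigma^2)$ in (3) is the RDP guarantee without amplification.

### 3.2 Nonnegative Gram Matrices

**Theorem 3.3.** For every $C$ and $\pi$ and every integer $\alpha\ge2$, the mechanism is adaptively $(\alpha,\epsilon)$-RDP with
$$\epsilon=\frac1{\alpha-1}\log\mathbb E\exp\Big(\frac1{\sigma^2}\sum_{i<j}\mathbf 1_{S_i}^\top|G|\,\mathbf 1_{S_j}\Big).\tag{4}$$
If $G\ge0$, this value is attained by the non-adaptive strategy that uses the same unit vector in every iteration.

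*Proof.* We have
$$\langle m_S(g),m_{S'}(g)\rangle=\sum_{s\in S,\,t\in S'}G_{st}\langle g_s,g_t\rangle\le\mathbf 1_S^\top|G|\mathbf 1_{S'}.$$
Equality holds if $G\ge0$ and all rows of $g$ equal one unit vector. Apply Theorem 3.1(a) and Remark 3.2. ∎

Since $|G|\le|C|^\top|C|$, the bound (4) is never worse than the one obtained from $|C|$.

Rényi divergences lose some accuracy when converted to $(\epsilon,\delta)$-DP. The next theorem gives a dominating pair, which can be passed directly to a numerical accountant.

**Theorem 3.4.** Let $A$ be positive semidefinite with $A\ge|G|$, and define
$$P_A=\mathbb E_{S\sim\pi}\,\mathcal N(A^{1/2}\mathbf 1_S,\sigma^2I_T),\qquad Q_A=\mathcal N(0,\sigma^2I_T).$$
For every strategy run with noise $2\sigma$ and every $\epsilon$,
$$H_\epsilon(P\|Q)\le H_\epsilon(P_A\|Q_A),\qquad H_\epsilon(Q\|P)\le H_\epsilon(Q_A\|P_A).$$
If $G\ge0$, one may take $A=G$ and use the centers $C\mathbf 1_S$.

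See Appendix A.4 for the proof.

**Remark 3.5.** The improvement over $|C|$ is unbounded. Let $W$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$ and a positive last row. Let $B$ be the identity matrix with its last row replaced by ones, and for $\eta>0$ put
$$C=\begin{pmatrix}\eta I&0\\W&\eta B\end{pmatrix}.$$
This matrix is invertible and lower triangular. It has $G\ge0$ because $W^\top B\ge0$.

Use balls-in-bins sampling with $b$ dividing $n$, so that there are $k=2n/b$ epochs, and let $\eta\to0$. The centers formed from $|C|$ all tend to one vector of norm $k/2$, so that analysis shows no amplification. The signed centers tend to orthogonal vectors of norm $\sqrt{k/2}$. Theorem 3.4 thus saves a factor $\sqrt{k/8}$ in noise, in addition to the amplification from having $b$ orthogonal centers.

### 3.3 Arbitrary Matrices

#### 3.3.1 The Geometric Mean Bound

Fix $(\alpha,\epsilon)$. Let $\sigma_{\rm ad}$ and $\sigma_{\rm na}$ be the infima of the noise levels that give adaptive and non-adaptive $(\alpha,\epsilon)$-RDP. Let $\sigma_{\rm un}=\Delta\sqrt{\alpha/(2\epsilon)}$ be the level required without amplification.

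**Theorem 3.6.** For every $C$ and $\pi$, every integer $\alpha\ge2$ and every $\epsilon>0$,
$$\sigma_{\rm ad}\le\Big(\frac{\alpha}{\alpha-1}\Big)^{1/4}\sqrt{\sigma_{\rm na}\,\sigma_{\rm un}}.\tag{5}$$
If $\pi$ is uniform on $N$ sets, then
$$\sigma_{\rm ad}\le\Big(2+\frac{4\log N}{\epsilon}\Big)^{1/4}\sigma_{\rm na}.\tag{6}$$

Appendix A.5 derives this from Theorem 3.1(b), by showing that non-adaptive RDP implies (2).

An $(\epsilon,\delta)$ guarantee does not imply a useful form of (2), since a few bins may be completely exposed. For balls-in-bins sampling, these bins can be set aside.

**Theorem 3.7.** Let $b\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/4$. Suppose a matrix mechanism with balls-in-bins sampling is non-adaptively $(\epsilon,\delta)$-DP at noise $\sigma_0$. Then it is adaptively $(\epsilon,3\delta)$-DP at every noise level
$$\sigma\ge\frac{20\sqrt{\log(1/\delta)}}{\epsilon}\,(\log b)^{1/4}\,\sigma_0 .$$

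This is proved in Appendix A.6. The factor does not depend on $C$, $d$ or the number of epochs.

#### 3.3.2 A Matching Attack

**Theorem 3.8.** For each $\gamma\in(0,1/2)$ there is $c>0$ with the following property. For every sufficiently large $b$, there is an invertible lower-triangular $C$, with $\exp(O(\log^3b))$ epochs of balls-in-bins sampling, such that:

1. $\Delta=O(\sqrt{\log b})$.
2. For every fixed integer $\alpha\ge2$, the mechanism is non-adaptively $(\alpha,o(1))$-RDP at noise $\sigma=\alpha$, uniformly in $d$.
3. At every noise level $\sigma\le c(\log b)^{1/4}$, a scalar adaptive strategy has an event $E$ with $Q(E)\le\gamma$ and $P(E)\ge1-\gamma$.

For small $\gamma$, item 3 rules out any prescribed RDP guarantee, and any prescribed $(\epsilon,\delta)$ guarantee with $\delta<1$. Item 2 gives non-adaptive $(0,o(1))$-DP at noise 2, by Pinsker's inequality. Hence (5), (6) and Theorem 3.7 are all tight, up to factors depending only on the privacy parameters.

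The construction, in Appendix A.7, has two stages. The first imitates the model splitting of Dong et al. (2025). It reveals almost nothing about whether the record is present, but it narrows down the record's bin if it is present. In the second stage, the gradients make all remaining candidate bins contribute to a single output. Concentrating later measurements on surviving candidates is an idea from adaptive sensing (Haupt et al., 2011).

### 3.4 Proof Overview of Theorem 3.1

Rescale so that $\sigma=1$. For an input array $g$ and $y\in\mathbb R^{T\times d}$, define
$$L_S=\exp\big(\langle m_S(g),y\rangle-\tfrac12\|m_S(g)\|^2\big),\qquad L=\mathbb E_{S\sim\pi}L_S .$$
Consider a measure $\nu$ together with measurable maps $y$ and $g$, where $g$ takes values in $\mathcal G$. Call this triple *admissible* if, for all $S_1,\dots,S_\alpha\in\operatorname{supp}\pi$,
$$\int\prod_{i=1}^\alpha L_{S_i}\cdot\exp\Big(-\sum_{i<j}\langle m_{S_i}(g),m_{S_j}(g)\rangle\Big)\,d\nu\le1.\tag{7}$$
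This is the adaptive form of the expansion of Dong et al. The inner products are now random, so they stay inside the integral.

**Lemma 3.9.** For every strategy, $dP/dQ=L$ with $g=g(y)$, and the triple $(Q,y,g(y))$ is admissible.

The forward divergence is controlled by (7) alone.

**Lemma 3.10.** Let $\bar\epsilon$ be the right side of (1) or, if (2) holds, the right side of (3). Every admissible triple satisfies $\int L^\alpha d\nu\le e^{(\alpha-1)\bar\epsilon}$.

For the reverse divergence, the difficulty is that $\log L$ is convex in $y$ only while $g$ is held fixed. We therefore evaluate one adaptively generated array at three coupled outputs.

**Lemma 3.11.** If every admissible triple satisfies $\int L^\alpha d\nu\le R$, then every strategy with values in $\mathcal G$ satisfies $\mathbb E_QL^{1-\alpha}\le R$.

For a fixed array, this comparison follows from the Gaussian convexity theorem of Chen (2023). We use the drift representation of entropy to allow adaptivity. The three lemmas are proved in Appendices A.1–A.3.

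*Proof of Theorem 3.1.* Lemmas 3.9 and 3.10 bound $D_\alpha(P\|Q)$. Lemmas 3.10 and 3.11 give the same bound on $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\mathbb E_QL^{1-\alpha}$. ∎

## 4 Conclusion

When the Gram matrix is nonnegative, the signed columns of the strategy matrix give exact Rényi accounting at integer orders, and a dominating pair at twice the noise. For general matrices, the adaptivity theorem of Denisov et al. fails under sampling by an unbounded factor. The geometric mean of the amplified and unamplified noise levels is its tight replacement.

Two questions remain open. We do not know whether the factor 2 in Theorem 3.4 can be reduced to 1, so for the full privacy curve we answer the question of Choquette-Choo et al. only up to this factor. Also, our attack uses a purpose-built matrix, many epochs and balls-in-bins sampling. The price of adaptivity may be smaller with few epochs, or with Poisson or Balanced Iteration Subsampling.

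## A Proofs

### A.1 Proof of Lemma 3.9

Since $C$ is lower triangular, row $t$ of $m_S(g(y))$ depends only on $y_{<t}$. Multiplying the conditional Gaussian densities shows that the law of $y$ given $S$ has density $L_S$ with respect to $Q$. Averaging over $S$ gives $dP/dQ=L$.

Put $v=\sum_i m_{S_i}(g)$. Expanding $\|v\|^2$ shows that the integrand in (7) equals
$$\exp\big(\langle v,y\rangle-\tfrac12\|v\|^2\big)=\prod_{t=1}^T\exp\big(\langle v_t,y_t\rangle-\tfrac12\|v_t\|^2\big).\tag{8}$$
Under $Q$, the $t$-th factor has conditional mean 1 given $y_{<t}$. The integral is therefore 1. ∎

### A.2 Proof of Lemma 3.10

We omit $g$ from the notation. By (7),
$$\int\prod_iL_{S_i}\,d\nu\le\exp\Big(\sup_{g\in\mathcal G}\sum_{i<j}\langle m_{S_i},m_{S_j}\rangle\Big).\tag{9}$$
Averaging over independent $S_i\sim\pi$ proves the claim for (1).

Now assume (2). Define
$$w(S)=\pi(S)\frac{L_S}{L},\qquad \hat m=\sum_Sw(S)m_S,\qquad J=\mathbb E_{S\sim\pi}L_S^\alpha .$$
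Taking all the $S_i$ equal in (9) gives
$$\int J\,d\nu\le\exp\Big(\binom\alpha2\Delta^2\Big).\tag{10}$$

Next average (7) over independent $S_i\sim\pi$. The integrand becomes $L^\alpha$ times the mean of $\exp(-\sum_{i<j}\langle m_{S_i},m_{S_j}\rangle)$ under independent $S_i\sim w$. Under that law, each inner product has mean $\|\hat m\|^2$. Jensen's inequality gives
$$\int L^\alpha\exp\Big(-\binom\alpha2\|\hat m\|^2\Big)d\nu\le1.\tag{11}$$

We bound $\hat m$ pointwise. By the Gibbs variational inequality and (2), every $v$ satisfies
$$\langle v,\hat m\rangle\le\mathrm{KL}(w\|\pi)+h+\tfrac12\rho^2\|v\|^2.$$
Choosing $v=\hat m/\rho^2$ yields $\|\hat m\|^2\le2\rho^2(\mathrm{KL}(w\|\pi)+h)$. By Jensen's inequality again,
$$(\alpha-1)\mathrm{KL}(w\|\pi)\le\log\sum_Sw(S)(L_S/L)^{\alpha-1}=\log(J/L^\alpha).$$
With $\kappa=\alpha\rho^2$, we obtain
$$\binom\alpha2\|\hat m\|^2\le\kappa\big((\alpha-1)h+\log(J/L^\alpha)\big).$$
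Substituting into (11) gives
$$\int L^{\alpha(1+\kappa)}J^{-\kappa}\,d\nu\le e^{\kappa(\alpha-1)h}.$$
Finally, Hölder's inequality and (10) give
$$\int L^\alpha d\nu\le\Big(\int L^{\alpha(1+\kappa)}J^{-\kappa}d\nu\Big)^{\frac1{1+\kappa}}\Big(\int J\,d\nu\Big)^{\frac\kappa{1+\kappa}}\le\exp\Big(\frac{(\alpha-1)\kappa}{1+\kappa}\Big(h+\frac{\alpha\Delta^2}2\Big)\Big).\qquad∎$$

### A.3 Proof of Lemma 3.11

We use the following theorem (Föllmer, 1985; see Lehec, 2013). Let $\mu$ have finite relative entropy with respect to Wiener measure $\mathbb W$ on $C([0,T];\mathbb R^d)$. Then there is an adapted process $u_0$ such that, under $\mu$, the coordinate process satisfies $dX_0=u_0\,d\tau+dB$. Here $B$ is a Brownian motion in the coordinate filtration, and
$$\mathrm{KL}(\mu\|\mathbb W)=\mathcal E(u_0),\qquad\text{where }\ \mathcal E(u):=\tfrac12\mathbb E_\mu\int_0^T\|u(\tau)\|^2d\tau .$$

**The first output.** Put $y_t=X_0(t)-X_0(t-1)$, so that $y$ has law $Q$ under $\mathbb W$. Throughout this proof, $g=g(y)$ is the array generated from this $y$. For $\tau\in(t-1,t]$, let $m_S(\tau)$ be row $t$ of $m_S(g)$. These processes are bounded and predictable. For a continuous path $X$, define
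$$\ell_S(\tau;X)=\exp\Big(\int_0^\tau\langle m_S,dX\rangle-\frac12\int_0^\tau\|m_S\|^2\Big),\qquad F(X)=\log\mathbb E_{S\sim\pi}\,\ell_S(T;X).$$
The first integral is a finite sum of increments of $X$. For each value of $g$, the function $F$ is convex in $X$, and it is $\Delta$-Lipschitz in the array of unit-time increments. Also $F(X_0)=\log L$.

Let $Z=\mathbb E_QL^{1-\alpha}$ and $d\mu=Z^{-1}L^{1-\alpha}d\mathbb W$. Since $|\log L|\le\Delta\|y\|+\Delta^2/2$, both $Z$ and $\mathrm{KL}(\mu\|\mathbb W)$ are finite. The theorem gives
$$\log Z=-(\alpha-1)\mathbb E_\mu F(X_0)-\mathcal E(u_0).\tag{12}$$

**The second output.** Using the same $B$, let $X_1(0)=0$ and solve
$$dX_1=u_1\,d\tau+dB,\qquad u_1(\tau)=\frac{\mathbb E_{S\sim\pi}[\ell_S(\tau;X_1)\,m_S(\tau)]}{\mathbb E_{S\sim\pi}\,\ell_S(\tau;X_1)}.$$
On each interval $(t-1,t]$, the drift is a bounded Lipschitz function of $X_1(\tau)-X_1(t-1)$, with coefficients known at time $t-1$. Hence an adapted solution exists. Itô's formula gives
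$$F(X_1)=\int_0^T\langle u_1,dX_1\rangle-\frac12\int_0^T\|u_1\|^2d\tau,\qquad\text{so}\qquad \mathbb E_\mu F(X_1)=\mathcal E(u_1).\tag{13}$$

**The third output.** Define
$$X_2=\frac{(2\alpha-1)X_1-(\alpha-1)X_0}{\alpha},\qquad u_2=\frac{(2\alpha-1)u_1-(\alpha-1)u_0}{\alpha}.$$
Then $dX_2=u_2\,d\tau+dB$. Since $(2\alpha-1)+(\alpha-1)^2=\alpha^2$, the Cauchy–Schwarz inequality gives
$$\mathcal E(u_2)\le(2\alpha-1)\mathcal E(u_1)+\mathcal E(u_0)<\infty.\tag{14}$$

Let $\Lambda=\exp(-\int\langle u_2,dB\rangle-\frac12\int\|u_2\|^2)$, with integrals over $[0,T]$. For $v=\sum_im_{S_i}$,
$$\Lambda\exp\Big(\int\langle v,dX_2\rangle-\frac12\int\|v\|^2\Big)=\exp\Big(\int\langle v-u_2,dB\rangle-\frac12\int\|v-u_2\|^2\Big).$$
The right side is the terminal value of a nonnegative local martingale started at 1, so its $\mu$-mean is at most 1. By the identity behind (8), the measure $\Lambda\,d\mu$, the unit-time increments of $X_2$ and the array $g$ form an admissible triple. Therefore $\mathbb E_\mu[\Lambda e^{\alpha F(X_2)}]\le R$, and Jensen's inequality gives
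$$\alpha\,\mathbb E_\mu F(X_2)\le\log R+\mathcal E(u_2).\tag{15}$$

**Combining the three.** Convexity gives $(2\alpha-1)F(X_1)\le(\alpha-1)F(X_0)+\alpha F(X_2)$. With (12)–(15), this yields
$$\log Z\le\log R+\mathcal E(u_2)-(2\alpha-1)\mathcal E(u_1)-\mathcal E(u_0)\le\log R.\qquad∎$$

### A.4 Proof of Theorem 3.4

Rescale so that the strategy is run with unit noise. Then $P_A$ has noise $1/2$.

Let $\varphi$ be $(x-e^\epsilon)_+$ or $(1-e^\epsilon x)_+$. The two quantities to be bounded have the form $\mathbb E_Q\varphi(L)$. For weights $w_S\ge0$ and a positive semidefinite $K\in\mathbb R^{T\times T}$, define
$$\Psi(w,K)=\mathbb E_{X\sim\mathcal N(0,K)}\,\varphi\Big(\sum_Sw_S\exp\big(\mathbf 1_S^\top X-\tfrac12\mathbf 1_S^\top K\mathbf 1_S\big)\Big).$$
We must show that $\mathbb E_Q\varphi(L)\le\Psi(\pi,4A)$.

Kahane's (1985) inequality concerns a centered Gaussian vector $\xi$, weights $w_i\ge0$ and a convex $\varphi$ of at most polynomial growth. It states that $\mathbb E\varphi(\sum_iw_ie^{\xi_i-\mathbb E\xi_i^2/2})$ does not decrease when the covariance of $\xi$ increases entrywise. Applied to $\xi_S=\mathbf 1_S^\top X$, it gives
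$$\Psi(w,K)\le\Psi(w,K')\quad\text{whenever }K\le K'\text{ and both are positive semidefinite.}\tag{16}$$

For $0\le t\le T$, let $D^t$ be the diagonal matrix with entries 1 in positions $s\le t$ and 2 elsewhere. Define
$$V^t_{ss'}=\mathbf 1\{s,s'\le t\}\sum_{j>t}C_{js}C_{js'}\langle g_s,g_{s'}\rangle,\qquad K^t=V^t+D^tAD^t.$$
For $t\ge1$, also define $U^t_{ss'}=C_{ts}C_{ts'}\langle g_s,g_{s'}\rangle$. All these matrices are positive semidefinite and are determined by $y_{<t}$. We claim that
$$U^t+K^t\le K^{t-1}.\tag{17}$$

By triangularity, the $(s,s')$ entry of $U^t+V^t-V^{t-1}$ equals $G_{ss'}\langle g_s,g_{s'}\rangle$ if $\max(s,s')=t$, and is zero otherwise. The matrix $D^{t-1}AD^{t-1}-D^tAD^t$ is nonnegative. When $\max(s,s')=t$, its $(s,s')$ entry is $A_{ss'}$ off the diagonal and $3A_{tt}$ on it. Since $A\ge|G|$, (17) follows.

Let $w^t_S$ be $\pi(S)$ times the factors of $L_S$ that come from rows $1,\dots,t$. Under $Q$ and given $y_{<t}$, the vector $(C_{ts}\langle g_s,y_t\rangle)_s$ is centered Gaussian with covariance $U^t$. Covariances of independent Gaussian vectors add, so (16) and (17) give
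$$\mathbb E_Q\big[\Psi(w^t,K^t)\mid y_{<t}\big]=\Psi(w^{t-1},U^t+K^t)\le\Psi(w^{t-1},K^{t-1}).$$
Jensen's inequality gives $\varphi(L)\le\Psi(w^T,K^T)$. Since $w^0=\pi$ and $K^0=4A$, the required bound follows.

The value $\Psi(\pi,4A)$ depends only on inner products between centers. When $A=G$, the centers may therefore be taken to be $C\mathbf 1_S$. ∎

### A.5 Proof of Theorem 3.6

Suppose the mechanism is non-adaptively $(\alpha,\epsilon)$-RDP at noise $\sigma_0$. For a fixed array $g$, Hölder's inequality gives
$$e^{\sigma_0^2\|v\|^2/2}\,\mathbb E_S\,e^{\langle v,m_S(g)\rangle}=\mathbb E_Q\Big[\frac{dP}{dQ}\,e^{\langle v,y\rangle}\Big]\le\exp\Big(\frac{(\alpha-1)\epsilon}{\alpha}+\frac{\alpha\sigma_0^2\|v\|^2}{2(\alpha-1)}\Big).$$
Thus (2) holds for all input arrays, with $h=\epsilon$ and $\rho^2=\sigma_0^2/(\alpha-1)$. By (3), every strategy at noise $\sigma$ has
$$\epsilon_\alpha\le\epsilon\cdot\frac{\alpha\rho^2}{\sigma^2+\alpha\rho^2}\Big(1+\frac{\sigma_{\rm un}^2}{\sigma^2}\Big).$$
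This is at most $\epsilon$ when $\sigma^4\ge\alpha\rho^2\sigma_{\rm un}^2$. Letting $\sigma_0$ approach $\sigma_{\rm na}$ proves (5).

For (6), choose $g$ and $S$ attaining $\Delta$. Keeping only the term $S_1=\dots=S_\alpha=S$ in the exact formula of Remark 3.2 gives
$$N^{-\alpha}\exp\Big(\binom\alpha2\frac{\Delta^2}{\sigma_0^2}\Big)\le e^{(\alpha-1)\epsilon}.$$
Hence $\sigma_{\rm un}^2\le\sigma_0^2(1+2\log N/\epsilon)$. Substitute this into (5) and use $\alpha/(\alpha-1)\le2$. ∎

### A.6 Proof of Theorem 3.7

Rescale so that $\sigma_0=1$, and write $m_i(g)$ for the center of bin $i$.

**Removing exposed bins.** Call a nonempty set $I$ of bins *exposed* if there are an input array $g$, a unit array $v$ and a number $a\ge6$ such that
$$\langle m_i(g),v\rangle\ge a\ \text{ for all }i\in I,\qquad |I|/b\ge e^{-a^2/16}.$$
Repeatedly remove an exposed subset of the remaining bins until none exists. Let $(I_j,g^{(j)},v_j,a_j)$ be the choices made, and put $\beta=\sum_j|I_j|/b$.

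Different bins use disjoint iterations. We can therefore form one input array that agrees with $g^{(j)}$ on the iterations of the bins in $I_j$, for every $j$. Consider its non-adaptive pair at unit noise, and the event $E=\bigcup_j\{\langle y,v_j\rangle\ge a_j/2\}$. Gaussian tail bounds give
$$Q(E)\le\sum_je^{-a_j^2/8}\le e^{-9/4}\beta,\qquad P(E)\ge(1-e^{-9/2})\beta .$$
Since $\epsilon\le1$, non-adaptive privacy implies $(1-e^{-9/2}-e^{-5/4})\beta\le\delta$. Thus $\beta\le2\delta\le1/2$.

**The remaining bins.** Let $\pi'$ be uniform on the remaining bins. Fix any input array $g$ and unit array $v$, and put $\xi=\langle m_i(g),v\rangle$ for $i\sim\pi'$. No exposed set remains, so $\Pr(\xi\ge a)\le2e^{-a^2/16}$ for $a\ge6$. Integrating this tail gives
$$\mathbb E\,e^{\xi_+^2/32}\le e^{9/8}+2e^{-9/8}<e^2 .$$
For $x\ge0$ we have $x\xi\le\xi_+^2/32+8x^2$. Hence $\pi'$ satisfies (2) with $h=2$ and $\rho=4$.

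No remaining singleton is exposed either. Every remaining center therefore has norm at most $\max\{6,4\sqrt{\log b}\}\le8\sqrt{\log b}$.

**The adaptive guarantee.** Put $\lambda=\log(1/\delta)$ and $\alpha=1+\lceil2\lambda/\epsilon\rceil\le4\lambda/\epsilon$. Fix a strategy at the stated noise level, and let $P'$ be its distribution with sampling law $\pi'$. By (3), both Rényi divergences between $P'$ and $Q$ are at most
$$\frac{32\alpha}{\sigma^2}+\frac{512\alpha^2\log b}{\sigma^4}\le\frac{0.32\,\epsilon}{\sqrt{\log b}}+0.052\,\epsilon^2\le\frac\epsilon2 .$$
By Proposition 2.2, $H_\epsilon\le\delta$ in both directions.

The distribution $P$ is a mixture that gives weight $1-\beta$ to $P'$. Since $H_\epsilon$ is convex in each argument and at most 1, both $H_\epsilon(P\|Q)$ and $H_\epsilon(Q\|P)$ are at most $\delta+\beta\le3\delta$. ∎

### A.7 Proof of Theorem 3.8

All limits are as $b\to\infty$. The constant $c$ is chosen at the end.

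**Parameters.** Let $r$ be the largest integer with $r^{2r}\le\sqrt b$. Put
$$q=r^2,\quad a^2=\frac{\log r}4,\quad \bar\sigma=c(\log b)^{1/4},\quad\theta=\frac a{4\bar\sigma},\quad p=e^{-r\theta^2/2},\quad M^2=\frac{r\theta^2}8 .$$
Then $ra^2=(1+o(1))(\log b)/16$, $\theta\to0$ and $r\theta^2\to\infty$. Moreover,
$$e^{2M^2}=p^{-1/2},\qquad \frac{M^2}{\bar\sigma^2}\to\frac1{2048\,c^4}.\tag{18}$$

Give each bin $i$ a label $\lambda(i)\in[q]^r$, using the labels as evenly as possible. Each label then has probability at most $(1+b^{-1/2})q^{-r}$.

For a sign array $\zeta\in\{\pm1\}^{r\times q}$ with average entry $\bar\zeta$, define the candidate set
$$I_\zeta=\Big\{i\in[b]:\ \frac1r\sum_{l=1}^r\zeta_{l,\lambda_l(i)}-\bar\zeta\ge\theta\Big\}.$$
By Hoeffding's inequality, a uniform label satisfies this condition with probability at most $p$. Hence $|I_\zeta|/b\le2p$ for every $\zeta$.

**The matrix.** Let $n=2^{rq}$. Let $W$ be an $n\times n$ Hadamard matrix indexed by sign arrays, so its entries are $\pm1$ and $WW^\top=nI$. Use $n+2+\lceil n/b\rceil=\exp(O(\log^3b))$ epochs, labelled as follows.

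- Name $rq\le b$ of the rows in epoch 2 by the pairs in $[r]\times[q]$.
- Index epochs $3,\dots,n+2$ by sign arrays $\zeta'$.
- Name $n$ of the rows in the remaining epochs by sign arrays $\zeta$.

Define $C_0$ by two kinds of entries, all others being zero.

- The column of bin $i$ in epoch 1 has entry $a$ in each row $(l,\lambda_l(i))$, $l\in[r]$.
- The column of bin $i$ in epoch $\zeta'$ has entry $(M/n)W_{\zeta\zeta'}\mathbf 1\{i\in I_\zeta\}$ in row $\zeta$.

The matrix $C_0$ is strictly lower triangular. We take $C=C_0+\eta I$ with $\eta>0$.

Choose $\eta$ so small that the entries of $C^\top C-C_0^\top C_0$ have total absolute value at most $1/b$. Every inner product between centers then differs from its value for $C_0$ by at most $1/b$. It suffices to estimate these inner products for $C_0$.

**Fixed inputs.** Let $g_{i,\zeta'}$ be the row of $g$ for bin $i$ in epoch $\zeta'$, and put
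$$\hat g_{i,\zeta}=\frac1n\sum_{\zeta'}W_{\zeta\zeta'}\,g_{i,\zeta'}.$$
Parseval's identity gives $\sum_\zeta\|\hat g_{i,\zeta}\|^2\le1$. We have $|\langle m_i,m_j\rangle|\le U_{ij}+V_{ij}$, where
$$U_{ij}=a^2\,\#\{l:\lambda_l(i)=\lambda_l(j)\},\qquad V_{ij}=M^2\sum_\zeta\mathbf 1\{i,j\in I_\zeta\}\,\|\hat g_{i,\zeta}\|\,\|\hat g_{j,\zeta}\|\le M^2 .$$
In particular, $\Delta^2\le ra^2+M^2+1/b=O(\log b)$. This is item 1.

Now let $i$ and $j$ be independent uniform bins. Then
$$\mathbb E\,e^{2U_{ij}}\le(1+b^{-1/2})^2\Big(1+\frac{\sqrt r-1}{r^2}\Big)^r=1+o(1).$$
By the Cauchy–Schwarz inequality,
$$\frac{\mathbb E V_{ij}}{M^2}=\sum_\zeta\Big(\mathbb E_i\big[\mathbf 1\{i\in I_\zeta\}\|\hat g_{i,\zeta}\|\big]\Big)^2\le2p\sum_\zeta\mathbb E_i\|\hat g_{i,\zeta}\|^2\le2p .$$
Convexity of the exponential on $[0,2M^2]$ and (18) give $\mathbb E\,e^{2V_{ij}}\le1+2\sqrt p=1+o(1)$. Another application of Cauchy–Schwarz yields
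$$\mathbb E\,e^{|\langle m_i,m_j\rangle|}=1+o(1),\quad\text{uniformly in }g\text{ and }d.$$

Apply (1) with $\mathcal G=\{g\}$ and $\sigma=\alpha$. Since $\binom\alpha2\le\alpha^2$, the exponent is at most the average of the $\binom\alpha2$ absolute inner products. By convexity, the expectation in (1) is at most $\mathbb E\,e^{|\langle m_i,m_j\rangle|}$. This proves item 2.

**Adaptive inputs.** Let $\sigma\le\bar\sigma$, and use the following scalar strategy.

1. Set $g_t=1$ in epoch 1 and $g_t=0$ in epoch 2.
2. Let $\zeta$ be the array of signs of the outputs in the $rq$ named rows of epoch 2.
3. Set $g_t=W_{\zeta\zeta'}$ throughout epoch $\zeta'$, and $g_t=0$ in the remaining epochs.

The term $\eta I$ does not affect any named row, because $g_t=0$ in those iterations.

Suppose the record is present and lies in bin $i$. The entries of $\zeta$ are independent. Those in positions $(l,\lambda_l(i))$ have mean $2\Phi(a/\sigma)-1$, where $\Phi$ is the standard normal distribution function. The others have mean zero. Since $a/\sigma\ge4\theta$ and $\theta\to0$, the former mean is at least $3\theta$ for large $b$.

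The statistic defining $I_\zeta$ therefore has mean at least $3\theta(1-1/q)\ge2\theta$, and variance at most $4/r$. Chebyshev's inequality gives
$$\Pr(i\notin I_\zeta)\le\frac4{r\theta^2}=o(1).$$

Given the earlier outputs, the output in row $\zeta$ has law $\mathcal N(M\mathbf 1\{i\in I_\zeta\},\sigma^2)$. Under $Q$ it has law $\mathcal N(0,\sigma^2)$. Let $E$ be the event that this output exceeds $M/2$. Then
$$Q(E)\le e^{-M^2/(8\bar\sigma^2)},\qquad P(E)\ge1-e^{-M^2/(8\bar\sigma^2)}-o(1).$$
By (18), a sufficiently small $c=c(\gamma)$ makes the exponential at most $\gamma/2$ for all large $b$. This proves item 3. ∎
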